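# THE SIZE OF CHAOS IN GENETIC PARTICLE SYSTEMS WITH ARBITRARY MUTATIONS

Claude

*Autonomous unpublished manuscript*

We consider the genetic particle approximation of a nonlinear filter at a fixed time, with multinomial selection, likelihoods bounded above and below, and arbitrary mutation kernels. We determine, up to a constant factor, how many of the $N$ particles can be observed before they can be told from an independent sample. The answer involves the joint law of $j$ relatives for every $j\ge2$. It gives a necessary and sufficient condition for propagation of chaos in total variation for all blocks of size $o(N)$. The central limit theorem does not decide the question. For steps of fixed length on the $d$-dimensional torus, $d\ge3$, started from the uniform law, the Gaussian fluctuation field is equivalent to that of an independent sample, yet chaos stops at $N^{d/(d+1)}$ particles.

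## 1. Introduction.

1.1. *Background and motivations.* A particle filter replaces the conditional law of a signal by a population of $N$ particles that are repeatedly selected and mutated. The population stands in for an independent sample from that law, and one can ask how well it does so.

Del Moral and Guionnet [10] computed the likelihood ratio between the particle system and a system of independent particles. Under an exponential moment condition on the mutation densities, they showed that this ratio converges in law and deduced a central limit theorem. The limit of the ratio is the density of the Gaussian fluctuation field with respect to the field of an independent sample. Under their condition, therefore, whatever separates the particles from an independent sample is visible in the Gaussian limit.

The central limit theorem for a single generation holds for all mutation kernels ([8], Chapter 9). This suggests a question that we have not seen raised. *Does the Gaussian limit still decide whether a generation can be told from an independent sample? If it does not, what does?* We answer it by computing the size of chaos, that is, the largest number $q$ of particles whose law is close in total variation to the product law.

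Two extreme cases are understood. For arbitrary kernels the distance is $O(q^2/N)$ ([8], Chapter 8), so the size of chaos is at least of order $\sqrt N$. Finer expansions are given in [5, 9, 12]. For regular kernels, entropy estimates reach $q=o(N)$ [8, 11]. Karjalainen, Lee, Singh and Vihola ([17], Theorem 7.1) obtain the bound $O(\sqrt{q/N})$, uniformly in time, when the densities are bounded above and below. The same two scales occur for finite exchangeable sequences [13]. We know of no criterion that locates the threshold for a general kernel.

Related problems point toward a criterion based on pairs. The range $q=o(N)$ is known for regular mean field models [3, 18], and pair correlations give the leading correction in the Curie–Weiss model [14]. In the broken sample problem, where only pairs are dependent, detection is governed by a Hilbert–Schmidt condition together with the maximal correlation [1, 15]. We shall see that for genetic systems pairs are not enough, and neither are groups of any bounded size.

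1.2. *The model and a description of the results.* Let $E$ be a Polish space, $\eta_0$ a probability measure, $K_p$ Markov kernels and $g_p$ positive measurable functions on $E$. Define

$$\eta_p=\Phi_p(\eta_{p-1}),\qquad \Phi_p(\nu)(f)=\frac{\nu(g_p\,K_pf)}{\nu(g_p)}.$$

The particles $\xi_0^1,\dots,\xi_0^N$ are independent with law $\eta_0$. Given the past, $\xi_p^1,\dots,\xi_p^N$ are independent with law $\Phi_p(\eta^N_{p-1})$, where $\eta^N_{p-1}$ is the empirical measure of generation $p-1$. We fix a time $n\ge1$, write $\pi=\eta_n$, and assume throughout:

(G) There is $\kappa<\infty$ such that $\sup g_p\le\kappa\inf g_p$ for $1\le p\le n$.

Nothing is assumed about the kernels. Our object is the total variation distance

$$\Delta_N(m)=\big\|\mathrm{Law}(\xi_n^1,\dots,\xi_n^m)-\pi^{\otimes m}\big\|\in[0,1].$$

Put $G_p=g_p/\eta_{p-1}(g_p)$ and $Q_p(x,dy)=G_p(x)K_p(x,dy)$. Start a branching process from one individual with law $\eta_0$. An individual at $x$ in generation $p-1$ has a Poisson process of children with intensity $Q_p(x,\cdot)$. Let $\sigma_j$ be the mean measure of the ordered $j$-tuples of distinct individuals in generation $n$. For instance,

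$$\sigma_j=\int\eta_0(dx)\,Q_1(x,\cdot)^{\otimes j}\qquad\text{if } n=1.$$

Let $s_j$ be a symmetric version of the density of the absolutely continuous part of $\sigma_j$ with respect to $\pi^{\otimes j}$. Set $s_j=\infty$ on a symmetric $\pi^{\otimes j}$-null set that carries the singular part. Define

$$\rho_j(N)=N^{1-j}\int\min\big(1,N^{1-j}s_j\big)\,d\sigma_j,\qquad q_*(N)=\inf_{j\ge2}\Big(\frac{j!}{\rho_j(N)}\Big)^{1/j}. \tag{1}$$

We prove that $q_*$ is the size of chaos. Under (G), and with constants that depend only on $n$ and $\kappa$,

$$\Delta_N(m)\to0\ \text{ if } m/q_*\to0,\qquad \Delta_N(m)\to1\ \text{ if } m/q_*\to\infty,\ m\le N.$$

Formula (1) has a simple reading. Informally, the odds that $j$ particles seen at $y\in E^j$ are related are $N^{1-j}s_j(y)$. So $q^j\rho_j/j!$ counts the groups of $j$ relatives among $q$ particles, each discounted by the chance of recognizing it. Chaos stops when one of these counts reaches 1. In this respect (1) resembles the expectation thresholds of Kahn and Kalai [16].

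Section 2 studies the measures $\sigma_j$. Section 3 states and proves the main results. The proof passes to a Poisson cluster process, and then uses Lindeberg's replacement method in one direction and a one-sided counting test in the other. Poisson branching filters appear in [7], the grouping of particles by their initial ancestor in [6], and expansions over trees in [12]. The Poisson calculus is taken from [19, 20]. Section 4 contains examples.

## 2. Particle filters and their families.

2.1. *The filtering model.* In [10] the signal $X$ has transitions $K_p$, and the observations are $Y_p=h_p(X_{p-1})+V_p$. Fix the observed values $y_p$, and let $g_p(x)$ be the density of $V_p$ at $y_p-h_p(x)$. Then $\eta_n$ is the conditional law of $X_n$. Condition (G) holds when $h_p$ is bounded and the noise density is continuous and positive, as assumed there. Each new particle chooses a parent with probability proportional to $g_p$ and then moves according to $K_p$. Taking $K_n$ to be the identity covers the population just after selection.

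Below, $C$ and $c$ are positive constants that depend only on $n$ and $\kappa$, unless otherwise stated. Note that $\kappa^{-1}\le G_p\le\kappa$ and $\eta_{p-1}Q_p=\eta_p$.

Let $e_p$ be the supremum of $\|\eta_p^N(f)-\eta_p(f)\|_{L^2}$ over $|f|\le1$. The identity

$$\Phi_p(\nu)(f)-\eta_p(f)=\frac{(\nu-\eta_{p-1})\big(g_p(K_pf-\eta_p(f))\big)}{\nu(g_p)}$$

gives $e_p\le N^{-1/2}+2\kappa e_{p-1}$, and $e_0\le N^{-1/2}$. We thus recover the standard estimate

$$\mathbb E\,|\eta^N_{p-1}(G_p)-1|\le C/\sqrt N,\qquad 1\le p\le n. \tag{2}$$

2.2. *The family measures.* Let $\zeta_p$ be the counting measure of generation $p$ of the branching process, and put $Z=\zeta_{n-1}Q_n$. Given $Z$, generation $n$ is Poisson with intensity $Z$. Hence

$$\sigma_j=\mathbb E[Z^{\otimes j}],\qquad \sigma_1=\pi.$$

We write $|Z|$ for the total mass of $Z$.

LEMMA 2.1. *There is $b=b(n,\kappa)\ge2$ such that, for $j\ge1$ and $|t|\le1$,*

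$$b^{-|t|j}\sigma_j\le\mathbb E\big[e^{t|Z|}Z^{\otimes j}\big]\le b^{|t|j}\sigma_j. \tag{3}$$

*Consequently, for $i,j\ge1$ and $l\ge0$,*

$$\sigma_{i+l}(\,\cdot\times E^l)\le l!\,b^i\sigma_i,\qquad \sigma_j(E^j)\le b\,j!. \tag{4}$$

PROOF. Let $Z_{p,x}$ be the measure $Z$ produced by one individual at $x$ in generation $p\le n-1$. Put $m^t_{p,j}(x)=\mathbb E[e^{t|Z_{p,x}|}Z_{p,x}^{\otimes j}]$, so that $m^t_{n-1,j}(x)=e^{tG_n(x)}Q_n(x,\cdot)^{\otimes j}$. For $p<n-1$, the multivariate Mecke formula ([19], Chapter 4) gives

$$m^t_{p,0}=\exp\big(Q_{p+1}(m^t_{p+1,0}-1)\big),\qquad m^t_{p,j}=m^t_{p,0}\sum_{\mathcal P}\bigotimes_{B\in\mathcal P}Q_{p+1}m^t_{p+1,|B|}. \tag{5}$$

Here $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$, and the factor indexed by $B$ acts on the coordinates in $B$.

By backward induction, the first identity gives $|\log m^t_{p,0}|\le C|t|$. The second then gives $e^{-C|t|j}m^0_{p,j}\le m^t_{p,j}\le e^{C|t|j}m^0_{p,j}$ for $j\ge1$, because the block sizes add up to $j$. Integrating against $\eta_0$ at $p=0$ proves (3). For (4), use $|Z|^l\le l!\,e^{|Z|}$, and then take $i=1$, $l=j-1$. □

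Write $Q_{p,n}=Q_{p+1}\cdots Q_n$. Summing the variances of the increments of the martingale $\zeta_p(Q_{p,n}f)$ gives

$$\sigma_2=\sum_{p=0}^{n-1}\int\eta_p(dx)\,Q_{p,n}(x,\cdot)^{\otimes2}. \tag{6}$$

## 3. The size of chaos of one generation.

3.1. *Notation and preliminary facts.* We abbreviate

$$\tau_j=N^{1-j}\sigma_j,\qquad w_j=N^{1-j}s_j,\qquad D_j(q)=\frac{q^j}{j!}\rho_j=\frac{q^j}{j!}\,\tau_j(w_j\wedge1).$$

By (1) and (4),

$$D_j(q)\le(q/q_*)^j,\qquad D_j(q)\le bN(q/N)^j. \tag{7}$$

The second bound shows that the $j$th term of the infimum in (1) is at least $N^{1-1/j}b^{-1/j}$. In particular, the infimum is attained when $q_*<N$. Also $\sigma_2(E^2)\ge1$ and $\sigma_2(s_2<1/2)\le1/2$, so $\rho_2\ge1/(4N^2)$. Hence

$$\sqrt{N/b}\le q_*\le3N. \tag{8}$$

The Gaussian limit sees only $\sigma_2$. For bounded $f$ with $\pi(f)=0$, the limiting variance of $\sqrt N\eta_n^N(f)$ is $\sum_{p=0}^n\eta_p((Q_{p,n}f)^2)$ ([8], Chapter 9). By (6), this equals $\pi(f^2)+\sigma_2(f\otimes f)$. By the Feldman–Hájek theorem, the limiting field is equivalent to that of an independent sample exactly when the form $\sigma_2$ is Hilbert–Schmidt on centered functions. The marginals of $\sigma_2$ are at most $b\pi$, so this condition reads:

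(HS) $\sigma_2$ has a density in $L^2(\pi\otimes\pi)$.

We use three known facts. In the first two, $\Theta$ is a Poisson process with finite intensity $\lambda$. Points of a configuration are always counted with multiplicity.

(P1) ([19], Chapter 18.) Put $\nabla_yF(\omega)=F(\omega+\delta_y)-F(\omega)$ and $\nabla^j_y=\nabla_{y_1}\cdots\nabla_{y_j}$. For bounded $F$,

$$\operatorname{Var}F(\Theta)=\sum_{j\ge1}\frac1{j!}\int\big(\mathbb E\,\nabla^j_yF(\Theta)\big)^2\,\lambda^{\otimes j}(dy).$$

(P2) ([20]; [19], Chapter 12.) Let $H\in L^2(\lambda^{\otimes j})$ be symmetric, and let $U$ be the sum of $H$ over the $j$-point subsets of $\Theta$. Let $H_i$ be $1/(j-i)!$ times the integral of $H$ against $\lambda^{\otimes(j-i)}$ in its last $j-i$ variables. Then

$$\mathbb E\big(U-H_0-(\Theta-\lambda)(H_1)\big)^2=\sum_{i=2}^j\frac1{i!}\,\lambda^{\otimes i}(H_i^2).$$

(P3) We have $\|\mathrm{Bin}(N,\varepsilon)-\mathrm{Poi}(N\varepsilon)\|\le\varepsilon$ by [2]. Computing the Hellinger affinity gives $\|\mathrm{Poi}(u)-\mathrm{Poi}(v)\|\le|\sqrt u-\sqrt v|$.

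3.2. *Main results.*

THEOREM 3.1. *Assume (G). There is $C=C(n,\kappa)$ such that, for all $1\le m\le N$,*

$$\Delta_N(m)\le C\Big(\frac m{q_*(N)}\Big)^{1/2},\qquad 1-\Delta_N(m)\le C\Big(\frac{q_*(N)}m\Big)^{1/3}.$$

The constant does not depend on the space or on the kernels, which may therefore vary with $N$. We have not optimized the exponents. In the next two results the model is fixed.

COROLLARY 3.2. *Assume (G). The following are equivalent.*

(i) *$\Delta_N(m_N)\to0$ for every sequence $m_N=o(N)$.*

(ii) *$\limsup_N\Delta_N(\lfloor aN\rfloor)<1$ for some $a\in(0,1]$.*

(iii) *Condition (HS) holds, and there is $B<\infty$ such that*

$$\sigma_j\big(s_j>t^{j-1}\big)\le\frac{B^jj!}{t}\qquad\text{for all } j\ge3,\ t\ge1. \tag{9}$$

*If they fail, then $\Delta_N(N)\to1$ along a subsequence.*

Thus the Gaussian criterion is only the first of an infinite list. Condition (9) is a weak $L^{j/(j-1)}$ bound on the density of $j$ relatives. When the threshold comes from a singular family measure, the whole transition can be computed.

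THEOREM 3.3. *Assume (G). Let $j\ge2$ be such that $a=\sigma_j(s_j=\infty)>0$ and $N^{i(1-1/j)}\rho_i(N)\to0$ for $2\le i<j$. If $m_N/N^{1-1/j}\to t\in(0,\infty)$, then*

$$\Delta_N(m_N)\to1-\exp(-a\,t^j/j!).$$

We first give the main line of the proof of Theorem 3.1. For real $0<q\le N$, put $\alpha=q/N$. We compare three point processes on $E$.

- $\Pi$ is a Poisson process with intensity $q\pi$.
- $\Xi^N$ is, given $\xi_{n-1}$, a Poisson process with intensity $q\,\Phi_n(\eta^N_{n-1})$.
- $\Xi$ is the sum of a $\mathrm{Poi}(N)$ number of independent *clusters*. A cluster $\chi$ is, given its own copy of $Z$, a Poisson process with intensity $\alpha Z$.

We write $d$ for the total variation distance between the laws of two such processes.

LEMMA 3.4. *For $0<q\le N$, $\ d(\Xi^N,\Xi)\le C\sqrt{q/N}$.*

LEMMA 3.5. *For $0<q\le N/4$, $\ d(\Xi,\Pi)\le S+\sqrt S$, where $S=\sum_{j\ge2}D_j(bq)$.*

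LEMMA 3.6. *If $L\ge8b^7$ and $q=Lq_*\le N$, then $1-d(\Xi,\Pi)\le68\,(8b^7/L)^2$.*

PROOF OF THEOREM 3.1. Extend $\Delta_N(m)$ to all $m\ge0$ by drawing $m$ conditionally independent points from $\Phi_n(\eta^N_{n-1})$. This function is nondecreasing in $m$. By exchangeability,

$$d(\Xi^N,\Pi)=\mathbb E\,\Delta_N(M_q),\qquad M_q\sim\mathrm{Poi}(q). \tag{10}$$

For the first inequality we may assume $m\le q_*/(12b)$, so that $m\le N/4$ by (8). Take $q=m$. Then $S\le2(bm/q_*)^2$ by (7). Since $\mathbb P(M_m\ge m)\ge1/2$, Lemmas 3.4 and 3.5 give

$$\Delta_N(m)\le2\,d(\Xi^N,\Pi)\le C\big(m/q_*+\sqrt{m/N}\big)\le C\sqrt{m/q_*}.$$

For the second inequality, put $L=(m/q_*)^{1/3}$. We may assume $L\ge8b^7$. Take $q=Lq_*=m/L^2$. By (10) and Markov's inequality, $d(\Xi^N,\Pi)\le\Delta_N(m)+L^{-2}$. Lemmas 3.4 and 3.6 now give

$$1-\Delta_N(m)\le CL^{-2}+C\sqrt{q/N}\le C/L.\qquad\square$$

PROOF OF COROLLARY 3.2. If $\inf_Nq_*/N>0$, then Theorem 3.1 gives (i) and (ii). Otherwise $q_*/N\to0$ along a subsequence, by (8). Along it, $\Delta_N(\lceil\sqrt{Nq_*}\,\rceil)\to1$. So (i) and (ii) fail, and $\Delta_N(N)\to1$ along that subsequence.

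It remains to identify the condition $\inf_Nq_*/N>0$. It says that, for some $B$,

$$N\int\min(1,N^{1-j}s_j)\,d\sigma_j\le B^jj!\qquad\text{for all } j\ge2,\ N\ge1. \tag{11}$$

For $j=2$, the left side increases to $\int s_2\,d\sigma_2$, which is finite exactly under (HS). For $j\ge3$, taking $N=\lfloor t\rfloor$ in (11) gives (9) with $2B$ in place of $B$.

Conversely, assume (9). By (4), it extends to all $t>0$ after enlarging $B$. For $j\ge3$ the left side of (11) then equals

$$N\int_0^1\sigma_j(s_j>uN^{j-1})\,du\le B^jj!\int_0^1u^{-1/(j-1)}\,du\le2B^jj!.\qquad\square$$

PROOF OF LEMMA 3.4. For $0\le p\le n-1$, construct $\Xi^{(p)}$ as follows. Run the particle system up to time $p$, and let each particle start an independent branching process. Then draw a Poisson process with intensity $\alpha\sum_iZ_{p,\xi^i_p}$. Put $\Xi^{(-1)}=\Xi$, $\theta_0=1$ and $\theta_p=\eta^N_{p-1}(G_p)$ for $p\ge1$.

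Condition on the particles before time $p$. Then $\Xi^{(p)}$ is a sum of $N$ independent, identically distributed clusters. The process $\Xi^{(p-1)}$ is a sum of a $\mathrm{Poi}(N\theta_p)$ number of clusters with the same law, because $\eta^N_{p-1}Q_p=\theta_p\Phi_p(\eta^N_{p-1})$ for $p\ge1$.

Such a cluster is nonempty with some probability $\varepsilon\le\alpha\kappa^n$. Given their number, the nonempty clusters have the same joint law in the two processes. By (P3), the conditional distance is therefore at most

$$\|\mathrm{Bin}(N,\varepsilon)-\mathrm{Poi}(N\theta_p\varepsilon)\|\le\varepsilon+\sqrt{N\varepsilon}\,|\theta_p-1|.$$

By (2), its expectation is at most $C\sqrt\alpha$.

Finally, $\Xi^{(n-1)}$ is conditionally Poisson with intensity $q\theta_n\Phi_n(\eta^N_{n-1})$. Its distance to $\Xi^N$ is at most $\sqrt q\,\mathbb E|\theta_n-1|\le C\sqrt\alpha$. Summing these bounds proves the lemma. □

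For the remaining proofs, regard the clusters of $\Xi$ as a Poisson process on the space of finite configurations, with intensity $\Lambda=N\,\mathrm{Law}(\chi)$. Let $\chi^{(j)}$ be the counting measure of the ordered $j$-tuples of distinct points of $\chi$. Then

$$\int\chi^{(j)}\,\Lambda(d\chi)=N\alpha^j\sigma_j=q^j\tau_j. \tag{12}$$

By (3), the clusters with exactly $j$ points, listed in random order, have intensity

$$\frac{N\alpha^j}{j!}\,\mathbb E\big[e^{-\alpha|Z|}Z^{\otimes j}\big]\ \ge\ b^{-\alpha j}\,\frac{q^j}{j!}\,\tau_j. \tag{13}$$

PROOF OF LEMMA 3.5. Let $\Lambda_0$ be the intensity of one-point clusters whose position has intensity $q\pi$. For $0\le u\le1$, let $\Xi_u$ be the cluster process with intensity $u\Lambda+(1-u)\Lambda_0$. Thus $\Xi_0$ has the law of $\Pi$, and $\Xi_1$ that of $\Xi$.

Let $0\le F\le1$. Both intensities are finite, so we may differentiate the series that defines the Poisson law:

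$$\frac d{du}\mathbb EF(\Xi_u)=\int\mathbb E\big[F(\Xi_u+\chi)-F(\Xi_u)\big]\,(\Lambda-\Lambda_0)(d\chi).$$

Insert Newton's formula

$$F(\omega+\chi)-F(\omega)=\sum_{j\ge1}\frac1{j!}\int\nabla^j_yF(\omega)\,\chi^{(j)}(dy),$$

and put $f_j(y)=\mathbb E\,\nabla^j_yF(\Xi_u)$. The terms with $j=1$ cancel, and (12) gives

$$\frac d{du}\mathbb EF(\Xi_u)=\sum_{j\ge2}\frac{q^j}{j!}\,\tau_j(f_j). \tag{14}$$

The series converges absolutely by (4), since $|f_j|\le2^j$ and $\alpha\le1/4$.

By (13) with $j=1$, the process $\Xi_u$ is the sum of a Poisson process with intensity $(q/b)\pi$ and an independent remainder. Apply (P1) conditionally on the remainder, and then use Jensen's inequality. This gives

$$\sum_{j\ge1}\frac{(q/b)^j}{j!}\,\pi^{\otimes j}(f_j^2)\le1. \tag{15}$$

Now split each integral in (14). The sets $\{w_j>1\}$ carry the singular parts and contribute at most $\sum_{j\ge2}2^jD_j(q)\le S$. On $\{w_j\le1\}$ we have $\tau_j=w_j\pi^{\otimes j}$. By (15) and the Cauchy–Schwarz inequality, these sets contribute at most

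$$\Big(\sum_{j\ge2}\frac{(bq)^j}{j!}\,\pi^{\otimes j}\big(w_j^2\,1_{\{w_j\le1\}}\big)\Big)^{1/2}\le\sqrt S.$$

Integrating in $u$ and taking the supremum over $F$ proves the lemma. □

PROOF OF LEMMA 3.6. We count weighted $j$-point subsets for a suitable $j$, and subtract only the constant and linear parts of the count. This keeps the test one-sided, which is what allows $j$ to be unbounded.

*Choice of $j$.* For $y\in E^j$, put

$$h_j(y)=(w_j(y)\wedge1)\prod_I1_{\{w_{|I|}(y_I)\le1\}},\qquad \widetilde D_j(q)=\frac{q^j}{j!}\,\tau_j(h_j).$$

The product runs over the proper subsets $I$ of $\{1,\dots,j\}$ with $|I|\ge2$. If the product vanishes, a minimal $I$ with $w_{|I|}(y_I)>1$ satisfies $h_{|I|}(y_I)=1$. Hence

$$w_j(y)\wedge1\le h_j(y)+\sum_Ih_{|I|}(y_I).$$

Integrate against $\tau_j$ and use (4). Since $q_*\le N$,

$$D_j(q_*)\le\sum_{i=2}^j(q_*/N)^{j-i}\,b^i\,\widetilde D_i(q_*)\le\sum_{i\ge2}b^i\,\widetilde D_i(q_*).$$

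As $q_*<N$, the infimum in (1) is attained, so the left side equals 1 for some index. Because $\sum_{i\ge2}2^{-i}<1$, there is $j\ge2$ with $\widetilde D_j(q_*)\ge(2b)^{-j}$. Fix this $j$ and write $h=h_j$. At $q=Lq_*$ we have

$$\widetilde D_j(q)\ge(L/2b)^j,\qquad D_i(q)\le L^i\quad\text{for all } i\ge2. \tag{16}$$

*The statistic.* Let $U(\omega)$ be the sum of $h$ over the $j$-point subsets of $\omega$. For $0\le i\le j$, put

$$u_i(y)=\frac{q^{j-i}}{(j-i)!}\int h(y,z)\,\pi^{\otimes(j-i)}(dz),\qquad y\in E^i,$$

and define

$$T(\omega)=U(\omega)-u_0-(\omega-q\pi)(u_1).$$

Let $2\le i<j$. By the definition of $h$, the function $u_i$ vanishes outside $\{w_i\le1\}$. Since $h\,\pi^{\otimes j}\le\tau_j$, (4) gives $u_i\,\pi^{\otimes i}\le\alpha^{j-i}b^i\tau_i$. Hence $u_i\le b^iw_i1_{\{w_i\le1\}}$ almost everywhere, and $\pi^{\otimes i}(u_i^2)\le b^{2i}\rho_i$. For $i=j$ we have directly $\pi^{\otimes j}(h^2)\le\rho_j$. By (16),

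$$\frac{q^i}{i!}\,\pi^{\otimes i}(u_i^2)\le(b^2L)^i,\qquad 2\le i\le j. \tag{17}$$

It follows from (P2) that

$$\mathbb E\,T(\Pi)^2\le2(b^2L)^j. \tag{18}$$

*The statistic under $\Xi$.* Let $U'$ be the sum of $h$ over those $j$-point subsets of $\Xi$ whose points belong to $j$ different clusters. Let $V$ be the sum of $h(\chi)$ over the clusters with exactly $j$ points. These two collections of subsets are disjoint, and $h\ge0$. Therefore

$$T(\Xi)\ge V+R,\qquad R=U'-u_0-(\Xi-q\pi)(u_1).$$

Apply (P2) to the Poisson process of clusters, with $H(\chi_1,\dots,\chi_j)=(\chi_1\otimes\dots\otimes\chi_j)(h)$. Since $\int\chi\,d\Lambda=q\pi$, we have $H_i=(\chi_1\otimes\dots\otimes\chi_i)(u_i)$. The constant and linear terms in (P2) are thus exactly those subtracted in $R$.

By the Cauchy–Schwarz inequality,

$$H_i^2\le|\chi_1|\cdots|\chi_i|\,(\chi_1\otimes\dots\otimes\chi_i)(u_i^2).$$

By (12) and (4),

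$$\int|\chi|\,\chi\,\Lambda(d\chi)=q\pi+q^2\tau_2(\,\cdot\times E)\le2bq\,\pi.$$

Together with (17), these give

$$\mathbb ER^2\le\sum_{i=2}^j(2b)^i(b^2L)^i\le2(2b^3L)^j. \tag{19}$$

Finally, (13) and (16) give $\mathbb EV\ge v$, where $v=(L/2b^2)^j$. Also $\operatorname{Var}V\le\mathbb EV$, because $V$ is a Poisson sum of terms in $[0,1]$.

*The test.* Chebyshev's inequality, with (18) and (19), yields

$$\begin{aligned}\mathbb P(T(\Pi)\ge v/4)&\le32\,(4b^6/L)^j,\\ \mathbb P(T(\Xi)<v/4)&\le\mathbb P(V<v/2)+\mathbb P(|R|>v/4)\le4\,(2b^2/L)^j+32\,(8b^7/L)^j.\end{aligned}$$

Since $j\ge2$ and $L\ge8b^7$, the sum of the two errors is at most $68\,(8b^7/L)^2$. □

PROOF OF THEOREM 3.3. Take $q=tN^{1-1/j}$, so that $\alpha\to0$, and put $\lambda=at^j/j!$. Call a cluster *singular* if it has a $j$-point subset in $\{s_j=\infty\}$. By (12) and (13), the total intensity of singular clusters lies between $b^{-\alpha j}\lambda$ and $\lambda$. Almost surely $\Pi$ has no such subset. Hence

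$$d(\Xi,\Pi)\ge1-\exp(-b^{-\alpha j}\lambda).$$

Let $\Xi'$ be the sum of the other clusters, so that $d(\Xi,\Xi')\le1-e^{-\lambda}$. We show that $d(\Xi',\Pi)\to0$ by repeating the proof of Lemma 3.5. The one-point clusters are unchanged, so (15) still holds. In (14), each $\tau_i$ is replaced by a smaller measure, and the new measure of order $j$ does not charge $\{s_j=\infty\}$.

The corresponding terms of $S$ tend to zero. For $i<j$ this is the hypothesis. For $i=j$ it follows by dominated convergence. For $i>j$ their sum is $O(N\alpha^{j+1})=o(1)$ by (7).

There is also a new first-order term $-\epsilon(f_1)$, where $\epsilon$ is the intensity of the points that belong to singular clusters. These clusters have at least $j\ge2$ points. So (12) and (4) give

$$\epsilon\le q^2\tau_2(\,\cdot\times E)\le b\alpha q\,\pi,\qquad \epsilon(E)\le q^j\tau_j(E^j)=O(1).$$

By (15), $\epsilon(f_1)^2\le\epsilon(E)\,\epsilon(f_1^2)=O(\alpha)$. Thus $d(\Xi',\Pi)\to0$, and $d(\Xi,\Pi)\to1-e^{-\lambda}$.

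By Lemma 3.4 and (10), $\mathbb E\Delta_N(M_q)\to1-\exp(-at^j/j!)$ for every $t>0$. The theorem follows because $M_q/q\to1$ in probability, $\Delta_N$ is monotone, and the limit is continuous in $t$. □

## 4. Applications.

Condition (G) remains in force. In this section constants may also depend on the fixed data of each example.

EXAMPLE 1 (Regular mutations). Condition (H1) of [10] provides a probability measure $\lambda$ and a function $\varphi$ such that $e^{-\varphi}\le dK_n(x,\cdot)/d\lambda\le e^{\varphi}$, where $e^\varphi$ has all moments under $\lambda$. Then $Z\le|Z|\,e^{2\varphi}\pi$ and $e^{2\varphi}\in L^2(\pi)$. By (4), $\|s_j\|_{L^2}\le C^jj!$.

For $j\le N$ we have $j!\le2N^{j-2}$, and hence

$$\rho_j\le N^{2-2j}\|s_j\|_{L^2}^2\le C^jj!\,N^{-j}.$$

For $j>N$ the same bound follows from (4). So $q_*\asymp N$, whatever the earlier kernels are.

In Examples 2–4, $E=\mathbb R^d/\mathbb Z^d$, the law $\eta_0$ has a density bounded above and below, and each $K_p$ adds an independent step with law $\nu_p$. Then $\pi$ also has a density bounded above and below. Let $\varsigma_j$ be the law of $(X+W_1,\dots,X+W_j)$, where $X$ is uniform and the $W_i$ are independent with law $\nu_n$. There are probability measures $\vartheta_j$ on $E^j$ such that

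$$C^{-j}\varsigma_j\le\sigma_j\le C^jj!\;\varsigma_j*\vartheta_j. \tag{20}$$

The lower bound keeps only the tuples with a common parent. For the upper bound, (5) at $t=0$ shows that replacing each $G_p$ by 1 and $\eta_0$ by the uniform law costs a factor $C^j$. In the resulting model, $\mathbb E[\zeta_{n-1}^{\otimes j}]$ is invariant under diagonal translations and has mass at most $b\,j!$. Its convolution with $\nu_n^{\otimes j}$ therefore equals its convolution with $\varsigma_j$, which proves (20).

In particular, for $1\le r\le\infty$, the $L^r$ norm of $s_j$ is at most $C^jj!$ times that of the density of $\varsigma_j$, whenever this density exists.

EXAMPLE 2 (Small noise). Let $\nu_n$ be uniform on a ball of radius $h\le1/4$, where $h$ may depend on $N$. Then

$$q_*\asymp\max\big(\sqrt N,\,Nh^{d/2}\big).$$

Indeed, put $A=Nh^d$. By (20), $s_2\ge ch^{-d}$ on a set of $\sigma_2$-measure at least $c$. So $\rho_2\ge cN^{-1}\min(1,A^{-1})$, which gives the upper bound on $q_*$.

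For $A\le1$ the lower bound is (8). For $A\ge1$, use $s_j\le C^jj!\,h^{-d(j-1)}$ together with (4). The $j$th term of the infimum in (1) is then at least

$$c\,N^{1-1/j}\max\big(1,A^{1-1/j}/j\big)\ge c\sqrt{NA}\,\max\big(A^{-1/j},A^{1-2/j}/j\big).$$

The last maximum is bounded below, as one sees by treating separately $j=2$, $3\le j<\log A$ and $j\ge\log A$.

EXAMPLE 3 (Steps of fixed length). Let $d\ge2$, and let $\nu_n$ be uniform on the sphere of radius $r<1/8$. Write $j$ siblings as $y_i=x+r\theta_i$, where the $\theta_i$ are independent uniform unit vectors.

Suppose $j\le d$. Almost surely the $\theta_i$ are linearly independent, so $(x,\theta)\mapsto y$ is a submersion and $\varsigma_j$ has a density. Let $J$ be the volume of the parallelepiped spanned by the $\theta_i$. By the coarea formula, the density at $y$ is a constant times the integral of $1/J$ over the possible parents $x$. These form a sphere of dimension $d-j$ and radius at most $r$. On that sphere $J$ is constant, because $y$ determines the Gram matrix of the $\theta_i$. The density is therefore at most $C/J$.

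Now $J$ is the product of the distances from each $\theta_i$ to the span of the preceding ones. So $\mathbb EJ^{-\beta}<\infty$ for $0<\beta<d-j+1$, and $s_j\in L^{1+\beta}$ for these $\beta$. In particular,

$$\rho_j\le C_\beta N^{-(j-1)(1+\beta)}\qquad\text{for } 2\le j\le d,\ 0<\beta<1.$$

Taking $\beta$ close to 1 shows that $N^{jd/(d+1)}\rho_j\to0$.

On the other hand, $d+1$ siblings depend on only $d+(d+1)(d-1)=d(d+1)-1$ parameters. So $\varsigma_{d+1}$ is singular, and $\sigma_{d+1}$ has a singular part of mass $a>0$. With (7), this gives

$$q_*\asymp N^{d/(d+1)}.$$

Moreover, Theorem 3.3 applies:

$$\Delta_N\big(\lfloor tN^{d/(d+1)}\rfloor\big)\to1-\exp\Big(-\frac{a\,t^{d+1}}{(d+1)!}\Big).$$

For $n=1$ we have $a=\eta_0(G_1^{d+1})$.

When $d\ge3$, the choice $j=2$, $\beta=1$ is allowed, so (HS) holds. The Gaussian limit is then equivalent to that of an independent sample, although $\Delta_N(N)\to1$. This answers the first question of Section 1.1 in the negative. Varying $d$ shows that every order $j\ge3$ can be the one that determines $q_*$.

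EXAMPLE 4 (Positive densities). The phenomenon does not require a singular kernel. Let $d\ge3$. With probability $1/2$, take a uniform step on the torus. Otherwise, take a step in a uniform direction with length $r(1+W)$, where $\mathbb P(W\le u)=u^\beta$ for $0\le u\le1$ and $\beta>0$.

This Feller kernel has a density bounded below. The Fourier coefficients of $\nu_n$ are $O(|k|^{-(d-1)/2})$, so their fourth powers are summable and (HS) holds.

Let $B_\varepsilon$ be the $\varepsilon$-neighborhood of the singular support described in Example 3 for $d+1$ siblings. That set is a smooth image of a compact manifold of dimension $d(d+1)-1$, so $\pi^{\otimes(d+1)}(B_\varepsilon)\le C\varepsilon$. By (20), $\sigma_{d+1}(B_\varepsilon)\ge c\,\varepsilon^{(d+1)\beta}$. Taking $\varepsilon=N^{-d-1}$ gives

$$\sigma_{d+1}(s_{d+1}>N^d)\ge\sigma_{d+1}(B_\varepsilon)-N^d\pi^{\otimes(d+1)}(B_\varepsilon)\ge cN^{-(d+1)^2\beta}-C/N.$$

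If $\beta<(d+1)^{-2}$, then (9) fails and $q_*\le CN^{d/(d+1)+(d+1)\beta}=o(N)$.

EXAMPLE 5 (Cousins matter). The size of chaos is not determined by the last kernel and the flow $(\eta_p)$. Take $n=2$, constant potentials, and the uniform initial law on $(\mathbb R^2/\mathbb Z^2)\times S^1$. Let $K_2$ move $(x,u)$ to $(x+Wu,u')$, where $W$ is uniform on $[0,1/4]$ and $u'$ is an independent uniform direction.

First let $K_1$ be the identity. Any three relatives are collinear, so $\sigma_3$ is singular. The density of two relatives at positions $y,y'$ is $O(|y-y'|^{-1})$. It belongs to $L^{3/2}$, so $\rho_2\le CN^{-3/2}$. With (7), this gives $q_*\asymp N^{2/3}$.

Next take a Besicovitch set [4], that is, a compact null set $B\subset\mathbb R^2$ containing a unit segment in every direction. Make a Borel choice $z(u)$ of the midpoint of such a segment in direction $u$. Let $K_1$ move $(x,u)$ to $(x+z(u),u)$ with probability $1/2$, and leave it in place otherwise.

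All the $\eta_p$ are still uniform. But in the term $p=0$ of (6), the difference of the two positions lies in $B$ modulo $\mathbb Z^2$ with probability at least $1/4$. So $\sigma_2$ has a singular part, and now $q_*\asymp N^{1/2}$.

CONCLUDING REMARKS. Our constants depend on the time $n$. We do not obtain estimates that are uniform in time, such as those of [17] for strongly mixing models. The proofs also use multinomial selection and both bounds in (G).

Theorem 3.1 locates the threshold up to a constant factor. When the conditions of Corollary 3.2 hold, it shows that a small fixed fraction of the population is close to independent. It does not decide whether the entire generation is contiguous to an independent sample. We leave that borderline question open.
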